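# Segmentation of Poisson and negative binomial counts: the best constants in the oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cleynen and Lebarbier bound the Hellinger risk of a segmentation estimator for counts by $A$ times a Kullback–Leibler bias plus $B\,|m|\log(n/|m|)$, where $|m|$ is the number of segments. We find the infimum of each constant over all estimators. We assume that the means lie in a known compact interval of $(0,\infty)$, that the dispersion is known, and that the partitions are built on a regular grid of mesh $\ell=n^{o(1)}$. The best $B$ is an explicit function of $\lim\ell/\log n$. It equals $1/8$ when this limit is infinite, as for their mesh of order $(\log n)^2$, and is strictly larger when the limit is finite. In the first case we also show that maximum-likelihood segmentation needs $B\ge 1/4$, even if an oracle chooses the number of segments.

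## Introduction

We observe independent counts
$$Y_t\sim\mathcal G_{s_t},\qquad 1\le t\le n,$$
where $\mathcal G_a$ is a Poisson or negative binomial distribution with mean $a$. The vector $s$ is expected to be close to a piecewise constant one, as for read counts along a genome. Cleynen and Lebarbier [1] estimate $s$ by penalized maximum likelihood over a set $\mathcal M_n$ of partitions, built on a grid whose cells have length at least $\Gamma(\log n)^2$. Their main theorem gives a bound of the form
$$\mathbf E\,h^2(s,\tilde s)\le\min_{m\in\mathcal M_n}\Big\{A\,K(s,\bar s_m)+B\,|m|\log\frac n{|m|}+C|m|\Big\}.\tag{1}$$
Here $h$ is the Hellinger distance and $K(s,\bar s_m)$ is the Kullback–Leibler bias of the partition $m$. In the Poisson case their constants satisfy $A>2$ and $B>151$ for every admissible penalty. We ask how small $A$ and $B$ can be, and whether the grid affects the answer.

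Related bounds hold for exponential families [2], and for estimators based on tests under much weaker assumptions [3, 4]. None of them has optimal constants. For Gaussian signals with $D\ge3$ segments, the minimax rate $D\log(en/D)$ is classical; see [5, Theorem 4.1]. Exact constants are known for sparse Gaussian vectors [6] and for the detection of one segment [7, 8]. Verzelen et al. [9] obtain the exact detection constant for one change-point, and optimal rates for several with a penalty that depends on segment lengths. We know of no exact constants for (1).

We show that the best $A$ and twice the best $B$ are both maxima of the ratio between the squared Hellinger distance and the Kullback–Leibler divergence. For $B$, the grid restricts the pairs of distributions over which the maximum is taken, and the transition occurs at a mesh of order $\log n$. On a regular grid of mesh $\lceil\Gamma(\log n)^2\rceil$, the best $B$ is $1/8$, the best $A$ lies between $1/4$ and $1/2$, and both can be approached at once. The procedure of [1] misses this value of $B$ by a factor of at least two, however its penalty is calibrated.

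Several tools come from earlier work. The lower bound adapts the spike priors of [6, 7]. That a short segment costs one logarithm rather than two is familiar from scan statistics [7, 8]. The upper bound uses progressive mixtures [10, 11], run along the time parameter of an infinitely divisible law as in [12, 13], and count splitting [14]. To these we add a prior adapted to a pilot estimator, a way of keeping the aggregate inside the negative binomial family, and a correction for the critical mesh. The resulting estimators serve to show that the lower bounds are sharp. We do not claim that they can be computed efficiently.

Section 1 states the main results and Section 2 collects intermediate bounds. Section 3 gives the example for maximum-likelihood segmentation. The main theorem is proved in Section 4, and the remaining proofs are in the appendices (Section 5).

## 1. Oracle inequalities and their constants

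### 1.1 Models and estimators

We treat two models in parallel:
$$\mathcal G_a=\mathcal P(a)\quad(\mathcal P),\qquad\qquad \mathcal G_a=\mathcal{NB}\Big(\frac{\phi}{\phi+a},\phi\Big)\quad(\mathcal{NB}).$$
The dispersion $\phi$ is known, and $s\in I^n$ for a known interval $I=[\mu_-,\mu_+]$ with $0<\mu_-<\mu_+<\infty$. This is the boundedness assumption of [1], written for the means.

Let $k(a,b)$ be the Kullback–Leibler divergence of $\mathcal G_a$ with respect to $\mathcal G_b$, and let $h^2(a,b)=1-\sum_y\sqrt{\mathcal G_a(y)\mathcal G_b(y)}$. For vectors, $K$ and $h^2$ denote the sums of these quantities over $t$. An estimator may be randomized and may return any $n$ distributions on $\mathbb N$. Those we construct return $(\mathcal G_{\tilde s_t})_t$ with $\tilde s\in I^n$.

Partitions are partitions of $\{1,\dots,n\}$ into intervals. The grid $m_f$ of mesh $\ell$ consists of cells of length $\ell$, except the last one, whose length is in $[\ell,2\ell)$. We write $\mathcal M_n$ for the set of all partitions whose segments are unions of cells. The mean of $s$ over an interval $J$ is $\bar s_J$. The vector $\bar s_m$ equals $\bar s_J$ on each $J\in m$, and $\bar s=\bar s_{m_f}$. The maximum-likelihood estimator $\hat s_m$ equals the empirical mean $\bar Y_J$ on each $J\in m$.

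**Definition 1.1.** Given a sequence of meshes $\ell=\ell_n$, a pair $(A,B)$ of nonnegative numbers is *attainable* if there are a constant $C$ and estimators $\tilde s$ such that (1) holds for all large $n$ and all $s\in I^n$.

### 1.2 The best constants

**Main result.** Put $r(a,b)=h^2(a,b)/k(a,b)$ for $a\ne b$, and $r(a,a)=1/4$. For $\gamma\in[0,\infty]$, with $1/0=\infty$ and $1/\infty=0$, define
$$\kappa(\gamma)=\max\{r(a,b):\ a,b\in I,\ k(a,b)\le1/\gamma\}.\tag{2}$$
Then $\kappa(\infty)=1/4$, and we check in Section 2.1 that $1/4<\kappa(\gamma)<1/2$ for finite $\gamma$.

**Theorem 1.2.** *In model $(\mathcal P)$ or $(\mathcal{NB})$, assume that $\ell=n^{o(1)}$ and $\ell/\log n\to\gamma\in[0,\infty]$.*

1. *Every attainable pair satisfies $A\ge\kappa(0)$ and $B\ge\kappa(\gamma)/2$.*
2. *Every $A>\kappa(0)$ belongs to an attainable pair, and so does every $B>\kappa(\gamma)/2$.*
3. *If $\gamma=0$ or $\gamma=\infty$, every pair with $A>\kappa(0)$ and $B>\kappa(\gamma)/2$ is attainable.*

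The mesh of [1] has $\gamma=\infty$. The best constant $B=1/8$ is unchanged if $(\log n)^2$ is lowered to any $\ell\gg\log n$, and it increases when $\ell$ reaches the order $\log n$. Removing the grid can nearly double it. Indeed, in model $(\mathcal P)$,
$$r(a,b)=\frac{1-\exp\{-(\sqrt a-\sqrt b)^2/2\}}{a\log(a/b)-a+b},$$
which tends to $1/2$ as $b\to0$ and $a/b\to0$.

The theorem does not say whether the infima are reached. For $0<\gamma<\infty$ it gives each infimum, but not the whole set of attainable pairs.

**Kullback–Leibler risk.** The upper bounds rest on the following inequality.

**Theorem 1.3.** *For every $\varepsilon>0$ there are constants $C_\varepsilon$ and $M_\varepsilon$, depending only on $\varepsilon$, $I$ and $\phi$, with the following properties. For every $n$, some estimator $\tilde s\in I^n$ satisfies*
$$\mathbf E\,K(s,\tilde s)\le(1+\varepsilon)K(s,\bar s_m)+\Big(\Big\lfloor\frac{|m|-1}2\Big\rfloor+\varepsilon|m|\Big)\log\frac n{|m|}+C_\varepsilon|m|\tag{3}$$
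*for all $s\in I^n$ and all partitions $m$. On a grid of mesh $\ell\ge M_\varepsilon$, some estimator that is constant on cells satisfies (3) for all $s\in I^n$ and $m\in\mathcal M_n$.*

**Corollary 1.4.** *Let $3\le D=o(n)$. Over the vectors of $I^n$ with at most $D$ segments, the minimax risks for $K$ and for $h^2$ are asymptotically equivalent to*
$$\Big\lfloor\frac{D-1}2\Big\rfloor\log\frac nD\qquad\text{and}\qquad\kappa(0)\Big\lfloor\frac{D-1}2\Big\rfloor\log\frac nD.$$

Both statements are proved in Appendix 5.3.

## 2. Intermediate bounds

From now on $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $I$, $\phi$ and their subscripts. The norm $\|\cdot\|$ is Euclidean.

### 2.1 Properties of the two models

Each model is an exponential family, with natural parameter $\theta(a)$, log-partition function $\psi$ and variance $V(a)$. Each $\mathcal G_a$ is compound Poisson, with a Lévy measure $\nu_a$ that increases with $a$.

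**Poisson case.** Here $\theta(a)=\log a$, $\psi(x)=e^x$, $V(a)=a$, and $\nu_a$ is the mass $a$ at the point $1$.

**Negative binomial case.** Here $\theta(a)=\log\frac a{a+\phi}$, $\psi(x)=-\phi\log(1-e^x)$, $V(a)=a+a^2/\phi$, and $\nu_a(y)=\phi e^{\theta(a)y}/y$ for integers $y\ge1$.

In both cases $k(a,b)=\int_a^b(x-a)V(x)^{-1}dx$. Hence $c(a-b)^2\le k(a,b)\le C(a-b)^2$ on $I^2$, and $k$ increases when either argument moves away from the other. The identity
$$k(a,b')=k(a,b)+k(b,b')+(a-b)(\theta(b)-\theta(b'))$$
gives, for $b\in I$, $f,g\in I^n$ and $\delta>0$,
$$\sum_{t\in J}k(s_t,b)=\sum_{t\in J}k(s_t,\bar s_J)+|J|\,k(\bar s_J,b),\tag{4}$$
$$K(s,g)\le(1+\delta)K(s,f)+C_\delta\|f-g\|^2.\tag{5}$$

Next, $\log(1-h^2(a,b))=\psi\big(\frac{\theta(a)+\theta(b)}2\big)-\frac{\psi(\theta(a))+\psi(\theta(b))}2$. Thus $h^2$ is smooth on $I^2$, and a Taylor expansion gives
$$r(a,b)=\frac14+\frac{V'(a)}{24}\big(\theta(b)-\theta(a)\big)+O\big((b-a)^2\big).$$
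So $r$ is continuous, and $\kappa(\gamma)>1/4$ for finite $\gamma$. Jensen's inequality gives $2h^2<-2\log(1-h^2)\le k$ off the diagonal, so $\kappa(0)<1/2$. For finite $\gamma$, moving $b$ slightly towards $a$ shows that $\kappa(\gamma)$ is also the supremum of $r$ over $\{0<k<1/\gamma\}$.

**Shares of the data.** We view $Y_t$ as the value at time $1$ of a compound Poisson process with Lévy measure $\nu_{s_t}$. This value is sufficient for the path, so the path can be simulated from $Y_t$ without knowing $s_t$. A *share of size $u$* consists of the increments of the $n$ paths within a time interval of length $u$. Disjoint shares are independent. The total increments $X_t$ of a share satisfy
$$\log\mathbf E\,e^{zX_t}=u\sum_y\nu_{s_t}(y)(e^{zy}-1)=u\big[\psi(\theta(s_t)+z)-\psi(\theta(s_t))\big].\tag{6}$$
They follow the same model with means $us_t$ and dispersion $u\phi$, and Kullback–Leibler divergences are multiplied by $u$.

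The *mean of a share over $J$* is the projection $x_J$ of $(u|J|)^{-1}\sum_{t\in J}X_t$ onto $I$. By (6) and Chernoff's bound,
$$\mathbf P(|x_J-\bar s_J|>\eta)\le2e^{-cu|J|\eta^2},\qquad0<\eta\le1.\tag{7}$$
This bound also holds without the projection.

### 2.2 Hidden segments

Fix $a\ne b$ in $I$. Cut the first $pNw\le n$ positions into $p$ zones, each made of $N\ge2$ slots of length $w$. Choose one slot uniformly in each zone, independently. Let $s$ equal $a$ on the chosen slots and $b$ elsewhere.

**Proposition 2.1.** *Let $0<\delta<1$ and $w\,k(a,b)\le(1-\delta)\log N$. On average over this prior, every estimator satisfies*
$$\mathbf E\,h^2(s,\tilde s)\ge\Big(1-\frac{C_\delta}{\log N}\Big)pw\,h^2(a,b).$$
*If $a,b,\delta$ are fixed and $N\to\infty$, then also $\mathbf E\,K(s,\tilde s)\ge(1-o(1))\,pw\,k(a,b)$.*

*Proof.* The zones are independent, so consider one of them. Let $i^*$ be the chosen slot, $q_i$ the posterior probability of slot $i$, and $Z_i$ the likelihood ratio of $a$ against $b$ on slot $i$. Write $\mathbf E_0$ for the expectation when all means equal $b$. Since $\sum_iq_i=1$,
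$$\mathbf E\sum_iq_i^2=\mathbf E\,q_{i^*}=\frac1N\sum_i\mathbf E_0[Z_iq_i]\le\mathbf P\big(Z_{i^*}>N^{1-\delta/2}\big)+N^{-\delta/2}.$$
The variable $\log Z_{i^*}$ has mean $wk(a,b)$ and variance $wV(a)(\theta(a)-\theta(b))^2\le C\log N$. Chebyshev's inequality therefore gives $\mathbf E\,q_{i^*}\le C_\delta/\log N$.

We have $qx^2+(1-q)y^2\ge q(1-q)(x+y)^2$. By the triangle inequality, the posterior Hellinger risk at a position of slot $i$ is thus at least $q_i(1-q_i)h^2(a,b)$. Summing proves the first claim.

The posterior Kullback–Leibler risk at that position is minimized by the mixture $Q_i=q_i\mathcal G_a+(1-q_i)\mathcal G_b$. It is therefore at least $q_i\,\mathrm{KL}(\mathcal G_a,Q_i)$, and the zone contributes at least $w\,\mathbf E\,\mathrm{KL}(\mathcal G_a,Q_{i^*})$. Since $q_{i^*}\to0$ in probability, lower semicontinuity of the divergence proves the second claim. ∎

### 2.3 Aggregation and a local prior

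A *prior* here means nonnegative weights of total mass at most one, carried by finitely many vectors of $I^n$ that are constant on cells. The next two propositions are proved in Appendices 5.1 and 5.2.

**Proposition 2.2.** *For $0<\delta<1/4$ there is $M_\delta$ with the following property. Let $\ell\ge M_\delta$ and let $\pi$ be a prior. From two disjoint shares of sizes $u$ and $\delta$, one can build an estimator $\tilde s\in I^n$, constant on cells, such that for all $s\in I^n$*
$$\mathbf E\,K(s,\tilde s)\le\frac1{1-2\delta}\min_f\Big\{K(s,f)+\frac1u\log\frac1{\pi(f)}+1\Big\}.$$

A uniform prior on partitions charges about $\log(n/D)$ for each change-point. Once a rough estimate $x$ is available, the charge can be halved.

**Proposition 2.3.** *Let $0<\delta<1$ and let $x\in I^n$ be constant on cells. There is a prior $\pi_x$ with the following property. If $f\in I^n$ is constant on a partition of $\mathcal M_n$ with $D$ segments, then some $g$ satisfies*
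$$\|f-g\|^2\le\delta\|f-x\|^2+CD,$$
$$\log\frac1{\pi_x(g)}\le\Big(\Big\lfloor\frac{D-1}2\Big\rfloor+\delta D\Big)\log\frac nD+\delta\|f-x\|^2+C_\delta D.$$

## 3. Application to maximum-likelihood segmentation

The procedure used in [1] has two steps. For each $d$ it computes $\hat s_{[d]}=\hat s_m$, where $m$ maximizes the likelihood among the partitions of $\mathcal M_n$ with $d$ segments. It then chooses $d$. The following example shows that no choice of $d$ reaches the constant $1/8$.

**Theorem 3.1.** *In model $(\mathcal P)$ or $(\mathcal{NB})$, assume that $\ell=n^{o(1)}$ and $\ell/\log n\to\infty$. Fix $D\ge17$. There are signals $s\in I^n$, constant on partitions $m^*\in\mathcal M_n$ with $D$ segments, such that $\mathbf E\,h^2(s,\hat s_{m^*})\le CD$ and*
$$\mathbf P\Big(\min_dh^2(s,\hat s_{[d]})\ge\frac{D-4\sqrt D}4\log n\Big)\longrightarrow1.$$
*Consequently, if estimators $\hat s_{[\hat d]}$ satisfy (1) for all large $n$ and all $s\in I^n$, then $B\ge1/4$. This holds even if $\hat d$ depends on $s$.*

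The idea is that near each weak change-point lies a cell with unusually large noise. The likelihood prefers isolating that cell to fitting the change-point alone.

*Proof.* Let $b$ be the midpoint of $I$, and put $V=V(b)$, $L=\log n$ and $g=1-2/\sqrt D$. Let $m^*$ have segments of length $n/D+O(\ell)$. On them $s$ alternates between $b+\xi$ and $b-\xi$, where $n\xi^2=2VgDL$. The bound for $\hat s_{m^*}$ follows from $h^2(a,x)\le C(a-x)^2$, valid for $a\in I$ and $x\ge0$.

For an interval $J$ made of cells, and for $m\in\mathcal M_n$, put
$$\alpha_J=\frac{\sum_{t\in J}(s_t-b)}{\sqrt{2VL|J|}},\qquad\beta_J=\frac{\sum_{t\in J}(Y_t-s_t)}{\sqrt{2VL|J|}},\qquad S_m=\sum_{J\in m}\alpha_J^2,\qquad N_m=\sum_{J\in m}\beta_J^2.$$
In this proof, $o(1)$ terms tend to zero in probability, uniformly in $J$ and $m$.

*Likelihood and loss.* By Kolmogorov's inequality, $Z=\max_j|\sum_{t\le j}(Y_t-s_t)|=O_{\mathbf P}(\sqrt n)$. The vector $\bar s_m-b$ is bounded by $\xi$ and has at most $2D$ constant runs. Hence
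$$\Big|\sum_{J\in m}\alpha_J\beta_J\Big|\le\frac{2D\xi Z}{VL}=o(1).$$
By (7), all the $\bar Y_J$ equal $b+o(1)$. The log-likelihood ratio of $\hat s_m$ against the constant $b$ is $\Lambda_m=\sum_{J\in m}|J|k(\bar Y_J,b)$. Expanding $k$ and $h^2$ to second order gives
$$\frac{\Lambda_m}L=(1+o(1))(S_m+N_m)+o(1),\qquad\frac{4h^2(s,\hat s_m)}L=(1+o(1))(gD-S_m+N_m).\tag{8}$$

*A bound for each segment.* We claim that
$$\alpha_J^2/g+\beta_J^2\le1+o(1).\tag{9}$$
Since the signs alternate, $|\sum_{t\in J}(s_t-b)|\le\xi\min(|J|,n/D+o(n))$, and so $\alpha_J^2\le g+o(1)$. If $|J|\ge n/\sqrt L$, then $\beta_J^2\le2Z^2/(Vn\sqrt L)=o(1)$, and (9) holds.

If $|J|<n/\sqrt L$, then $\alpha_J^2\le gD|J|/n=o(1)$, and it remains to bound $\beta_J$. Fix $\delta>0$, a left endpoint, and $w=\ell(1+\delta)^i$ with $i\ge0$. Apply Doob's inequality and (6) with $z=\pm\sqrt{2L/(Vw)}$, which tends to zero. The centered sums of length at most $(1+\delta)w$ all stay below $(1+\delta)\sqrt{2VLw}$ in absolute value, except with probability $2n^{-1-\delta+o(1)}$. A union bound over the $O(n\log n)$ choices gives $\max_J\beta_J^2\le1+o(1)$, which proves (9).

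*A competing partition.* Take a cell $U$ of length $\ell$ and mean $a=b\pm\xi$. Choose $a'>a$ with $\ell k(a',a)=(1-\delta)L$. Under the mean $a'$, the event $|\bar Y_U-a'|\le C/\sqrt\ell$ has probability at least $1/2$. On this event $\beta_U^2=1-\delta+o(1)$, and the log-likelihood ratio of $a'$ against $a$ is $(1-\delta)L+O(\sqrt L)$. The true probability of the event is therefore at least $n^{-1+\delta-o(1)}$.

The last $n/L$ positions of each segment of $m^*$ contain $n^{1-o(1)}$ independent cells. As $\delta$ is arbitrary, one of them has $\beta_U^2\ge1-o(1)$. Isolate such a cell in each of the first $j\le D-1$ segments, and make no other cut. This partition has $2j+1$ segments, and $j$ of them differ from segments of $m^*$ by $O(n/L)$ positions, so they have $\alpha_J^2=g+o(1)$. Refining a partition cannot decrease the likelihood. By (8), the maximum-likelihood partition $m$ with $d$ segments thus satisfies
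$$S_m+N_m\ge(1+g)\min\Big(\Big\lfloor\frac{d-1}2\Big\rfloor,D-1\Big)-o(1).\tag{10}$$

*Conclusion.* If $d\le2D$, then (9) and (10) give
$$\frac{1+g}2\Big(\frac{S_m}g+N_m\Big)\le\frac{1+g}2\,d+o(1)\le S_m+N_m+1+g+o(1).$$
Rearranging,
$$S_m-N_m\le\frac{S_m}g-N_m\le\frac{2(1+g)}{1-g}+o(1)=2\sqrt D-2+o(1).$$
Hence $gD-S_m+N_m\ge D-4\sqrt D+2-o(1)$.

If $d>2D$, then (10) and $S_m\le gD$ give $gD-S_m+N_m\ge D-1-g-o(1)$. In both cases (8) yields the stated bound. Taking $m=m^*$ in (1) gives $4BD\ge D-4\sqrt D$, and we let $D\to\infty$. ∎

## 4. Proof of Theorem 1.2

### 4.1 Lower bounds

We apply Proposition 2.1 with $p=\lfloor(n-2\ell)/(Nw)\rfloor$ and average (1) over the prior.

*The constant $A$.* Fix $a\ne b$. Take $w=\lceil\sqrt{\log n}\rceil$ and $N=\lceil e^{2wk(a,b)}\rceil$, so that $p=n^{1-o(1)}$. For the partition $m$ with one segment, (4) gives $K(s,\bar s_m)\le pw\,k(a,b)$. Hence
$$(1-o(1))\,pw\,h^2(a,b)\le A\,pw\,k(a,b)+O(\log n).$$
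Thus $A\ge r(a,b)$ for all $a\ne b$, and $A\ge\kappa(0)$.

*The constant $B$.* Suppose that the condition of Proposition 2.1 holds, that $w$ is a multiple of $\ell$, that $p,N\to\infty$, and that $\log w=o(\log N)$. Each signal is then constant on a partition of $\mathcal M_n$ with at most $2p+1$ segments, and $\log(n/p)\sim\log N$. The right side of (1) is at most $(2B+o(1))p\log N$. Therefore
$$2B\ge\limsup\frac{w\,h^2(a,b)}{\log N}.\tag{11}$$

If $\gamma<\infty$, fix $a\ne b$ and $\delta>0$ with $\gamma k(a,b)<1-\delta$. Take
$$w=\ell\big\lceil\sqrt{\log n}/\ell\big\rceil,\qquad N=\big\lceil e^{wk(a,b)/(1-\delta)}\big\rceil.$$
Then $w\to\infty$, $w/\log n\to\gamma$ and $\lim\log N/\log n<1$, so the conditions above hold. Inequality (11) gives $2B\ge(1-\delta)r(a,b)$. Letting $\delta\to0$ and optimizing over $a,b$ gives $2B\ge\kappa(\gamma)$.

If $\gamma=\infty$, take $w=\ell$, $N=\lceil\sqrt n\rceil$ and $b=\mu_+$. Choose $a<b$ with $\ell k(a,b)=(1-\delta)\log N$. Then $a\to b$, and (11) gives $2B\ge(1-\delta)/4$ for every $\delta$. This proves part 1.

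### 4.2 Upper bounds for $\gamma=0$ and $\gamma=\infty$

We have $h^2\le\kappa(0)k$ on $I^2$. By Theorem 1.3, every pair with $A>\kappa(0)$ and $B>\kappa(0)/2$ is attainable, whatever the mesh. This proves part 3 for $\gamma=0$, and the statement about $A$ in part 2.

Let $\gamma=\infty$, and let $v$ be the estimator of Theorem 1.3 that is constant on cells. Put $\eta=(\log n/\ell)^{1/4}$. For a cell $U$, let $x_U$ be the mean over $U$ of the full data. Define $\tilde s_U$ as the projection of $v_U$ onto $[x_U-\eta,x_U+\eta]$.

By (7), for large $n$ all these intervals contain the corresponding $\bar s_U$ with probability at least $1-1/n$. On this event $\tilde s_U$ lies between $\bar s_U$ and $v_U$, within $2\eta$ of $\bar s_U$. Hence
$$h^2(\bar s_U,\tilde s_U)\le(\tfrac14+o(1))\,k(\bar s_U,v_U).$$
The function $a\mapsto h^2(a,\tilde s_U)-h^2(a,\bar s_U)$ has second derivative $O(\eta)$. Expand it at $\bar s_U$ and sum over $a=s_t$, $t\in U$. The linear term cancels, which leaves
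$$\sum_{t\in U}h^2(s_t,\tilde s_U)\le\sum_{t\in U}h^2(s_t,\bar s_U)+|U|\,h^2(\bar s_U,\tilde s_U)+C\eta\sum_{t\in U}k(s_t,\bar s_U).$$
Outside the event the loss is at most $n$. By (4), $K(s,v)=K(s,\bar s)+K(\bar s,v)$, so
$$\mathbf E\,h^2(s,\tilde s)\le\big(\kappa(0)-\tfrac14+o(1)\big)K(s,\bar s)+\big(\tfrac14+o(1)\big)\mathbf E\,K(s,v)+1.$$
Since $K(s,\bar s)\le K(s,\bar s_m)$ for $m\in\mathcal M_n$, inequality (3) with small $\varepsilon$ completes part 3.

### 4.3 Upper bound for $0<\gamma<\infty$

Some cells now have empirical means far from their expectations, so projection alone is not enough. We use an independent share to reject the resulting false alarms.

*Constants.* Fix $0<\delta<1/2$ and put
$$k_*=\frac1{(1-\delta)\gamma},\qquad\kappa'=\max\{r(a,b):a,b\in I,\ k(a,b)\le k_*+3\delta\}.$$
By compactness, $\kappa'\to\kappa(\gamma)$ as $\delta\to0$. Choose $\rho\in(0,1)$ such that $|a-b|<2\rho$ implies $k(a,b)\le k_*$. Then choose $0<\eta\le\rho/8$ so small that, on $I$:

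- moving one argument of $k$ by at most $\eta$ changes $k$ by at most $\delta$;
- $h^2(a,b)\le k(a,b')/4$ whenever $|a-b|\le4\eta$ and $|a-b'|\ge\rho/2$.

In this subsection $c$ and $C$ may depend on these choices.

*The estimator.* Split the data into two shares of sizes $1-\delta$ and $\delta$. Apply Theorem 1.3 with $\varepsilon=\delta$ to the first share. This gives an estimator $v$, constant on cells, such that for $m\in\mathcal M_n$
$$\mathbf E\,K(s,v)\le(1+\delta)K(s,\bar s_m)+\frac{1/2+\delta}{1-\delta}\,|m|\log\frac n{|m|}+C|m|.\tag{12}$$
Group consecutive cells into blocks of between $\ell$ and $2\ell$ cells. For a cell $U$, write $a=\bar s_U$. Let $x$ and $y$ be the means of the first share over $U$ and over the block of $U$. Let $z$ be the mean of the second share over $U$. Let $v'$ be the projection of $v_U$ onto the interval $\{b\in I:k(x,b)\le k_*+2\delta\}$, and set
$$\tilde s_U=\begin{cases}y&\text{if }|z-y|\le3\eta\text{ and }|v'-y|\ge\rho,\\ v'&\text{otherwise.}\end{cases}$$
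In the first case we say that $v'$ is *rejected*.

*Bad cells.* Call $U$ *bad* if $h^2(a,\tilde s_U)>\kappa'k(a,v_U)$. Suppose that $k(x,a)\le k_*+2\delta$. Then $v'$ lies between $a$ and $v_U$, and $U$ is not bad in either of the following situations.

- (a) The value $v'$ is not rejected and $k(a,v')\le k_*+3\delta$. Here we use the definition of $\kappa'$.
- (b) The value $v'$ is rejected and $|z-a|\le\eta$. Here $|y-a|\le4\eta$ and $|v'-a|\ge\rho/2$, so $h^2(a,y)\le k(a,v')/4$.

If $|x-a|\le\eta$ and $|z-a|\le\eta$, then $k(x,a)\le\delta$ and $k(a,v')\le k_*+3\delta$, so (a) or (b) applies. By (7), every cell therefore satisfies
$$\mathbf P(U\text{ is bad})\le4e^{-c\ell}.\tag{13}$$

*Flat blocks.* Call a block *flat* if the minimum $a_-$ and maximum $a_+$ of $s$ on it differ by at most $\eta$. For a cell of a flat block, consider the event
$$\Omega_U=\{|y-a|\le2\eta,\ k(x,a)\le k_*+2\delta\}.$$
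A block has at least $\ell^2$ positions, so by (7) the first condition fails with probability at most $1/n$ for large $n$. If the second fails, then either $x>a_+$ and $k(x,a_+)>k_*+\delta$, or $x<a_-$ and $k(x,a_-)>k_*+\delta$. Since $\nu_a$ increases with $a$, (6) and Chernoff's bound show that each of these events has probability at most $e^{-(1-\delta)\ell(k_*+\delta)}\le1/n$. Thus $\mathbf P(\Omega_U^c)\le3/n$.

Work on $\Omega_U$. If $|v_U-a|<\rho/2$, then $|v'-a|<\rho/2$ and $|v'-y|<\rho$, so (a) applies. If $|z-a|\le\eta$, then $|z-y|\le3\eta$. In that case either $v'$ is rejected and (b) applies, or $|v'-a|<2\rho$ and (a) applies. A bad cell thus requires both $|v_U-a|\ge\rho/2$ and $|z-a|>\eta$. These two events are independent, so Markov's inequality and (7) give
$$\mathbf P(U\text{ is bad})\le\frac3n+Ce^{-c\ell}\,\mathbf E\,k(a,v_U).\tag{14}$$

*Summation.* Let $m\in\mathcal M_n$. A block that is not flat contains either a change-point of $m$ or a position where $s$ and $\bar s_m$ differ by more than $\eta/2$. There are at most $|m|+CK(s,\bar s_m)$ such blocks, each with at most $4\ell^2$ positions. Use (13) in these blocks, (14) in the others, and the bound $h^2\le1$ at each position of a bad cell. Since $\ell^2e^{-c\ell}\to0$,
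$$\mathbf E\,h^2(\bar s,\tilde s)\le(\kappa'+o(1))\,\mathbf E\,K(\bar s,v)+3+o(1)\big(|m|+K(s,\bar s_m)\big).$$
Now $K(\bar s,v)\le K(s,v)$ and $h^2(s,\bar s)\le K(s,\bar s_m)$. The triangle inequality gives
$$h^2(s,\tilde s)\le(1+\delta)h^2(\bar s,\tilde s)+(1+1/\delta)K(s,\bar s_m).$$
With (12), we obtain (1) with a finite $A$ and with $B$ tending to $\kappa(\gamma)/2$ as $\delta\to0$. This completes part 2. ∎

## 5. Appendices

### 5.1 Proof of Proposition 2.2

A mixture of negative binomial Lévy measures is in general not of the same form. We therefore average natural parameters, and lower the learning rate in cells where the weights are spread out.

Let $a\in I$. Let $\xi$ be a random variable with values in $\theta(I)$, mean $\theta(v)$ and variance $\sigma^2$. With $d=\xi-\theta(v)$, define
$$\Delta(\lambda)=\sum_y\nu_a(y)\log\mathrm E\,e^{\lambda dy}-\lambda\,\mathrm E\big[\psi(\xi)-\psi(\theta(v))\big].$$

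**Lemma 5.1.** *There are $\lambda_0\in(0,1)$ and $c_0,\sigma_0>0$, depending only on $\delta$, $I$ and $\phi$, such that $\Delta(\lambda_0)\le-c_0\sigma^2$ always, and $\Delta(1-\delta)\le\delta k(a,v)$ when $\sigma\le\sigma_0$.*

*Proof.* Put $R(x,z)=\psi(x+z)-\psi(x)-z\psi'(x)$. From $\log x\le x-1$, identity (6) and $\mathrm E\,d=0$, we get
$$\Delta(\lambda)\le\mathrm E\big[R(\theta(a),\lambda d)-\lambda R(\theta(v),d)\big].$$
We use this only when $\theta(a)+\lambda d$ stays in a fixed compact neighbourhood of $\theta(I)$ on which $\psi$ is smooth. For small $\lambda$ the right side is at most $(C\lambda^2-c\lambda)\sigma^2$, which proves the first claim.

Now let $\lambda=1-\delta$. Strong convexity gives $R(\theta(v),\lambda d)\le\lambda R(\theta(v),d)-c\delta d^2$. For $a$ near $v$ we also have $|R(\theta(a),\lambda d)-R(\theta(v),\lambda d)|\le C|a-v|d^2$. Hence $\Delta(\lambda)\le0$ when $|a-v|\le c'\delta$, for some $c'>0$.

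When $|a-v|>c'\delta$, the quantity $\delta k(a,v)$ is bounded away from zero. By Jensen's inequality we may drop the second term of $\Delta$, so
$$\Delta(\lambda)\le\sum_y\nu_{\mu_+}(y)\min\big(Cy,\ \sigma^2y^2e^{Cy}\big).$$
Since $\sum_yy\,\nu_{\mu_+}(y)=\mu_+$, this tends to zero with $\sigma$ by dominated convergence. ∎

*The weights.* Cut the share of size $u$ into $T$ shares of size $\tau=u/T$, with total increments $X^1,\dots,X^T\in\mathbb N^n$. Start from $\pi_1=\pi$. Given weights $\pi_j$ of total mass $W_j$, let $\theta(v_t^j)$ and $\sigma_{j,t}^2$ be the mean and variance of $\theta(f_t)$ when $f$ has law $\pi_j/W_j$. Both are constant on cells. Call a cell *settled* at step $j$ if $\sigma_{j,t}\le\sigma_0$ on it. Put $\lambda_{j,t}=1-\delta$ in settled cells and $\lambda_{j,t}=\lambda_0$ elsewhere, and define
$$\pi_{j+1}(f)=\pi_j(f)\exp\sum_t\lambda_{j,t}\Big\{\big(\theta(f_t)-\theta(v_t^j)\big)X_t^j-\tau\big(\psi(\theta(f_t))-\psi(\theta(v_t^j))\big)\Big\}.$$
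Given the past, the exponent has expectation $\tau\sum_t\lambda_{j,t}[k(s_t,v_t^j)-k(s_t,f_t)]$.

Let $\Delta_{j,t}$ be the value of $\Delta(\lambda_{j,t})$ for $a=s_t$ and $\xi=\theta(f_t)$, $f\sim\pi_j/W_j$. We claim that
$$\mathbf E\big[\log(W_{j+1}/W_j)\mid X^1,\dots,X^{j-1}\big]=\tau\sum_t\Delta_{j,t}+O(\tau^2),$$
where the constant depends on $n$ but not on $s$ or the weights. Indeed, if no jump occurs during step $j$, a first-order expansion in $\tau$ gives the second terms of the $\Delta_{j,t}$. A single jump, of size $y$ at position $t$, has probability $\tau\nu_{s_t}(y)(1+O(\tau))$ and gives the first terms. Several jumps contribute $O(\tau^2)$, because $|\log(W_{j+1}/W_j)|\le C\sum_tX_t^j+O(\tau)$.

*The risk.* Take expectations in $\log\pi_{T+1}(f)\le\log W_{T+1}$, use $W_1\le1$, and divide by $u$. For $T$ large enough, and with $j$ now drawn uniformly from $\{1,\dots,T\}$,
$$\mathbf E\sum_t\lambda_{j,t}\big[k(s_t,v_t^j)-k(s_t,f_t)\big]\le\frac1u\log\frac1{\pi(f)}+1+\mathbf E\sum_t\Delta_{j,t}.$$
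Let $F=\mathbf E\sum_{U\text{ settled}}|U|k(\bar s_U,v_U^j)$, and let $H$ be the expected number of unsettled cells. By (4), the left side is at least $(1-\delta)F-K(\bar s,f)$. By Lemma 5.1, the last term is at most $\delta(F+K(s,\bar s))-c_0\sigma_0^2\ell H$. Therefore
$$(1-2\delta)F+c_0\sigma_0^2\ell H\le K(\bar s,f)+\delta K(s,\bar s)+\frac1u\log\frac1{\pi(f)}+1.\tag{15}$$

Let $\tilde s$ equal $v^j$ in settled cells. In an unsettled cell $U$, let it equal the mean $z_U$ of the second share. This share is independent of the first, and $\mathbf E\,|U|k(\bar s_U,z_U)\le C/\delta$. Hence
$$\mathbf E\,K(s,\tilde s)\le K(s,\bar s)+F+CH/\delta.$$
Choose $M_\delta$ with $c_0\sigma_0^2M_\delta\ge C/\delta$. The result follows from (15) and $K(s,f)=K(s,\bar s)+K(\bar s,f)$. ∎

### 5.2 Proof of Proposition 2.3

Treat each cell as one position and multiply all values by $\sqrt\ell$. This changes squared norms by a factor of at most two and does not increase $n$. The constants below do not depend on $I$, so we may assume $\ell=1$. It suffices to prove the bounds for $\delta<1/4$, with $C\delta$ in place of $\delta$. A change-point $\tau$ separates the positions $\tau$ and $\tau+1$. Put $\mathcal E=\|f-x\|^2+D$.

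*Anchors.* Let $x'$ minimize $\|x-x'\|^2+D'$, where $D'$ is the number of constant runs of $x'$. Comparison with $f$ gives $D'\le\mathcal E$ and $\|f-x'\|^2\le4\mathcal E$. Let $\mathcal S$ consist of $0$, $n$ and the change-points of $x'$. This set depends only on $x$. Let $\mathcal T$ be the set of the $D-1$ change-points of the partition of $f$.

*Rounding.* The *parent* of $\tau\in\mathcal T\setminus\mathcal S$ is the nearest other point of $\mathcal S\cup\mathcal T$, with ties broken to the left. Let $d(\tau)$ be its distance from $\tau$. Let $b(\tau)$ be the largest power of two not exceeding $\max(1,\delta d(\tau))$, and round $\tau$ down to a multiple $\tau'$ of $b(\tau)$. Points of $\mathcal S$ are not moved. Then $0\le\tau-\tau'\le\delta d(\tau)$, so the order of the points is preserved. Let $\mathcal T'$ be the rounded set, and let $f'$ have the levels of $f$ and the change-points $\mathcal T'$.

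On the window $(\tau-d(\tau),\tau+d(\tau)]$, the vector $x'$ is constant and $f$ jumps only at $\tau$, say by $j_\tau$. The sum of $(f_t-x_t')^2$ over the window is thus at least $d(\tau)j_\tau^2/2$. Each position lies in at most two windows. Hence
$$\|f-f'\|^2\le\delta\sum_\tau d(\tau)j_\tau^2\le4\delta\|f-x'\|^2\le16\delta\mathcal E.\tag{16}$$

*Roots.* Draw an arrow from each point of $\mathcal T\setminus\mathcal S$ to its parent. Arrows join neighbours, so each connected component is a run of consecutive points of $\mathcal S\cup\mathcal T$. It contains either exactly one point of $\mathcal S$, which we call its root, or exactly one pair of mutual parents. In the second case we call the left point of the pair a *free root*.

Each free root uses two points of $\mathcal T$. The number $p$ of free roots therefore satisfies
$$p\le\lfloor(D-1)/2\rfloor.$$
The remaining points of a component form at most two chains directed towards its root. If $\tau$ has parent $\omega\notin\mathcal S$, then $d(\omega)\le d(\tau)$. In all cases, therefore,
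$$|\tau'-\omega'|\le2d(\tau)\le4b(\tau)/\delta.$$

*The prior on change-points.* Generate a random set as follows.

1. Select each point of $\mathcal S$ independently with probability $\delta$.
2. Draw $p\ge0$ with probability $2^{-p-1}$, and select a uniform subset of $\{1,\dots,n\}$ of size $p$.
3. From each selected point grow two chains, each having length $i\ge0$ with probability $2^{-i-1}$. At each step, draw $b\in\{1,2,4,\dots\}$ with probability proportional to $b^{-\delta}$, and move to a multiple of $b$ chosen uniformly within distance $4b/\delta$.
4. Delete each point selected in step 1 with probability $1/2$, and keep all other selected or visited points.

Outcomes that do not define a partition are discarded. To produce $\mathcal T'$, select the points of $\mathcal S$ that are parents or belong to $\mathcal T$; there are at most $D-1$ of them. Then select the rounded free roots and follow the rounded chains. The negative logarithm of the probability of $\mathcal T'$ is thus at most
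$$p\log\frac{en}p+\delta\sum_\tau\log b(\tau)+2\delta|\mathcal S|+C_\delta D,$$
where the first term is zero if $p=0$. Now $b(\tau)\le d(\tau)$ and $\sum_\tau d(\tau)\le n$, so $\sum_\tau\log b(\tau)\le D\log(en/D)$ by concavity. Also $p\log(en/p)\le p\log(n/D)+D$ and $|\mathcal S|\le\mathcal E+1$. The cost of $\mathcal T'$ is therefore at most
$$(p+\delta D)\log(n/D)+2\delta\mathcal E+C_\delta D.\tag{17}$$

*The prior on levels.* For each segment $J$, draw $z_J\in\mathbb Z$ with probability proportional to $e^{-\delta z_J^2}$. Let $g_J$ be the projection of $\bar x_J+z_J/\sqrt{|J|}$ onto $I$. Only finitely many vectors $g$ arise, and this defines $\pi_x$.

On the partition given by $\mathcal T'$, take for $z_J$ an integer nearest to $\sqrt{|J|}(f_J'-\bar x_J)$. Then $\|f'-g\|^2\le D/4$ and
$$\sum_Jz_J^2\le2\|f'-x\|^2+D/2\le C\mathcal E.$$
The levels thus cost at most $C\delta\mathcal E+C_\delta D$. Together with (16) and (17), this proves both bounds. ∎

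### 5.3 Proofs of Theorem 1.3 and Corollary 1.4

*On a grid.* Fix $0<\delta<1/4$ and let $\ell\ge M_\delta$. Split the data into shares of sizes $\delta,\delta,1-3\delta,\delta$. For $m\in\mathcal M_n$, write $D=|m|$ and
$$R_m=K(s,\bar s_m)+D\log(en/D).$$

We first build a pilot estimator. Consider the prior that draws $D$ with weight $2^{-D}$, a uniform partition of $\mathcal M_n$ with $D$ segments, and independent uniform levels from a regular net of $I$ with $\lceil n/D\rceil+1$ points. It gives weight at least $\exp\{-CD\log(en/D)\}$ to a vector within squared distance $CD$ of $\bar s_m$. Apply Proposition 2.2 to this prior and the first two shares. By (5), the resulting estimator $x$ satisfies $\mathbf E\,K(s,x)\le C_\delta R_m$, and hence
$$\mathbf E\|\bar s_m-x\|^2\le C_\delta R_m.\tag{18}$$

Let $\pi_x$ be the prior of Proposition 2.3 with a parameter $\delta'\le\delta$. Conditionally on $x$, apply Proposition 2.2 to $\pi_x$ and the last two shares. Let $g$ be the vector associated with $f=\bar s_m$. By (5),
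$$(1-2\delta)\,\mathbf E\,K(s,\tilde s)\le(1+\delta)K(s,\bar s_m)+C_\delta\mathbf E\|\bar s_m-g\|^2+\frac{\mathbf E\log(1/\pi_x(g))}{1-3\delta}+1.$$
Insert the bounds of Proposition 2.3. By (18), the terms involving $x$ add up to at most $\delta'C_\delta R_m$, with $C_\delta$ independent of $\delta'$. Choose $\delta'$ so that $\delta'C_\delta\le\delta$. Then
$$\mathbf E\,K(s,\tilde s)\le K(s,\bar s_m)+\Big\lfloor\frac{D-1}2\Big\rfloor\log\frac nD+C\delta R_m+C_\delta D.$$
Taking $C\delta\le\varepsilon$ proves the second statement of Theorem 1.3.

*Arbitrary partitions.* Use the estimator above on the grid of fixed integer mesh $M_\varepsilon$. If $n<M_\varepsilon$ there is nothing to prove, since $K\le Cn$. Given a partition $m$ with $D$ segments, round its change-points down to the grid. We obtain $m'\in\mathcal M_n$ with $D'\le D$ segments and
$$K(s,\bar s_{m'})\le K(s,\bar s_m)+CM_\varepsilon D.$$
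Since $D'\log(D/D')\le D$, inequality (3) for $m'$ implies (3) for $m$, with a larger $C_\varepsilon$. ∎

*Corollary 1.4.* Put $p=\lfloor(D-1)/2\rfloor\ge D/4$. The upper bounds follow from (3), applied to a partition with exactly $D$ segments, and from $h^2\le\kappa(0)k$. For the lower bounds, fix $a\ne b$ and $0<\delta<1/2$, and take
$$w=\Big\lfloor\frac{(1-2\delta)\log(n/D)}{k(a,b)}\Big\rfloor,\qquad N=\Big\lfloor\frac n{pw}\Big\rfloor.$$
Then $\log N\sim\log(n/D)$, so Proposition 2.1 applies for large $n$. Its signals have at most $2p+1\le D$ segments. The minimax risk for $K$ is thus at least $(1-2\delta-o(1))\,p\log(n/D)$, and that for $h^2$ is at least $r(a,b)$ times this quantity. Let $\delta\to0$ and optimize over $a,b$. ∎
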